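# A REDUCED DIMENSION METHOD THAT CAN BE EXPONENTIALLY FASTER THAN PATH FOLLOWING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton homotopy reduces a system $F(x)=0$ of $n$ equations to one equation on the curve $G(x)=0$ defined by the other $n-1$. We show how to find an approximate zero without traversing this curve. For a proper map with Lipschitz Jacobian, under the usual regularity and orientation conditions, we give a deterministic method whose cost is governed by the width and the edge of the strip between the curve and a parallel curve $G(x)=b$. The length of the homotopy path does not occur in the bound, and the strip may contain singular points.

Suppose in particular that $n\ge3$, that $DG$ has uniformly full rank, and that $DF$ is uniformly invertible with positive determinant where $\|F\|$ is large. Then the number of evaluations needed for residual $\varepsilon$ is polynomial in a Kantorovich number and in the logarithm of the relative accuracy, independently of $n$. In the same class, every method that computes the end of the homotopy path needs exponentially many evaluations in the worst case. If only $n-2$ equations are assumed to have uniformly full rank, finding any approximate zero is exponentially hard.

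## §1. Introduction

The global Newton method [3, 11, 15] solves $F(x)=0$ by following the curve $F(x)=(1-t)F(x_0)$. Zhang and Feng [16] rotate the equations so that $F(x_0)=(R,0,\dots,0)^T$. The curve then satisfies $G=(F_2,\dots,F_n)^T=0$, and one looks for a point on it where $F_1$ vanishes. They show that a thin tube around the curve is filled by the parallel curves $G=\text{const}$, and they move through this tube without a corrector. Their analysis uses a Lipschitz constant $K$ of $DF$, a bound $\gamma$ for $\|DG^+\|$, and the arc length $L$, which is assumed to be finite.

The length is the hardest of these quantities to control. It also enters the complexity theory of polynomial continuation, where the number of steps is bounded by a length weighted with a condition number [14]. We ask whether it has to be paid for at all. Our method uses the parallel curves, far beyond the thin tube, to skip over long parts of the path. We prove the following results.

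(i) Assume that $F$ is proper and satisfies the regularity and orientation conditions (A) and (B) of §2. For any $b\in R^{n-1}$, a point with $\|F(x)\|\le\varepsilon$ can be found with
$$O\big((N(1+h)^2+\ell)\log\ell\big)$$
evaluations (Theorem 4.4). Here $h=K\gamma^2\|b\|$, and $\ell$ is logarithmic in $1/\varepsilon$. The number $N$ is a covering number of the edge of the strip between $G=0$ and $G=b$. The edge consists of the curve $G=b$, the two ends of the strip, and the borders of its nearly singular parts.

(ii) Let $n\ge3$. Suppose that $\|DG^+\|<\gamma$ where $\|F\|\le2R$, and that $\det DF>0$ and $\|DF^{-1}\|\le\gamma$ where $\|F\|\ge R/2$. Then $O((h^3+\ell)\log\ell)$ evaluations suffice, where $h=K\gamma^2R\ge1$ (Theorem 4.5). The number of turning points is not restricted.

(iii) Under the hypotheses of (ii), with $h$ polynomial in $n$, the path can be exponentially long. Every algorithm that locates its end then needs exponentially many evaluations in the worst case (Theorem 5.2).

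(iv) Statement (ii) fails for every algorithm if the rank condition is imposed on only $n-2$ equations (Theorem 5.3).

When all equations have uniformly full rank, damped Newton iteration needs $O(h)$ steps before its quadratic phase; see Polyak and Tremba [13]. By (ii) and (iv), one equation can be exempted from this condition at polynomial cost, and two cannot.

The closest idea that we know is the binary search of Adsul, Garg, Mehta, Sohoni and von Stengel [1] for games of rank one. Their curve comes with a parameter in which one can bisect. Ours has no such parameter, so we borrow one from a parallel curve. Singular points tear the correspondence between the two curves, and the main task is to bound the cost of this. Our counting argument is related to the divide and conquer methods for Brouwer and Sperner problems [4, 5, 6]. Those methods work on a grid or complex that is given in advance. Here the surface is unknown and may have exponential area. In contrast to surface continuation [9], we construct only the parts of it that are needed.

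The results concern complexity in exact real arithmetic, with $K$ and $\gamma$ known. The numerical constants are far from practical. The zero that is found need not be the end of the path, and by (iii) this cannot be avoided.

All norms are Euclidean or induced by Euclidean norms. We write $A^+$ for the pseudo-inverse, $B(a,\rho)$ for an open ball and $[p,q]$ for a segment. An *evaluation* returns $F(x)$ and $DF(x)$ at one point. The constants in $O(\cdot)$, and those denoted by $C$, are absolute.

## §2. Basic Strip and Its Properties

Let $n\ge2$, and let $F=(F_1,G):R^n\to R^n$ be a proper $C^1$ map with
$$\|DF(x)-DF(y)\|\le K\|x-y\|,\qquad F(x_0)=(R,0,\dots,0)^T,\qquad K,R>0. \tag{2.1}$$
Let $\sigma(x)$ be the least of the $n-1$ singular values of $DG(x)$. It is a $K$-Lipschitz function. Where $\sigma(x)>0$, we have $\|DG(x)^+\|=1/\sigma(x)$, and we define $u(x)$ by
$$DG(x)u(x)=0,\qquad \|u(x)\|=1,\qquad \det\begin{pmatrix}u(x)^T\\ DG(x)\end{pmatrix}<0 .$$
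Given $\gamma>0$, put
$$r=10^{-7}/(K\gamma),\qquad \mu=10^{-3}r/\gamma .$$
We assume the following.

**(A)** If $0\le F_1(x)\le R$ and $\|G(x)\|\le\mu$, then $\sigma(x)\ge1/\gamma$.

**(B)** If $F_1(x)=R$ and $\|G(x)\|\le\mu$, then $\det DF(x)>0$ and $\|DF(x)^{-1}\|\le\gamma$.

By compactness, both conditions hold for all large $\gamma$ if $DG$ has full rank on $F^{-1}([0,F(x_0)])$ and $\det DF>0$ on $F^{-1}(F(x_0))$. The first requirement is the regularity of the Newton homotopy. The second follows from the sign condition of [11, 16] when $F(x_0)$ is a regular value.

Fix any $b\in R^{n-1}$. The *strip* and its *edge* are the compact sets
$$\Sigma=\{x;\ \operatorname{dist}(G(x),[0,b])\le2\mu,\ |F_1(x)|\le R,\ \sigma(x)\ge1/\gamma\},$$
$$\mathcal E=\{x\in\Sigma;\ \|G(x)-b\|\le2\mu\ \text{ or }\ |F_1(x)|=R\ \text{ or }\ \sigma(x)=1/\gamma\}.$$
Let $N$ be the least number of sets of diameter at most $r$ that cover $\mathcal E$, where diameters are taken in the metric
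$$\|x-y\|+\gamma\|G(x)-G(y)\|. \tag{2.2}$$
Since $x_0\in\mathcal E$, we have $1\le N<\infty$. Note that the side $G=0$ of the strip is not counted as part of its edge.

Fix a tolerance $0<\varepsilon\le\mu$ and put $\ell=\log(r/(\gamma\varepsilon))$. Replacing $F(x)$ by $(\gamma/r)F(rx)$, we arrange that
$$\gamma=r=1,\qquad K=10^{-7},\qquad \mu=10^{-3}. \tag{2.3}$$
This leaves $N$, $\ell$ and $K\gamma^2\|b\|$ unchanged. We use the units (2.3) in the algorithm, in the lemmas of §2 and §4, and in the proof of Theorem 4.4.

Let $J=\lceil\|b\|/\mu\rceil$, $b_0=0$ and $b_j=jb/J$ for $1\le j\le J$. Put
$$T_j=\{x;\ \|G(x)-b_j\|\le\mu\},\qquad 0\le j\le J.$$

**Lemma 2.1.** *Let $a\in T_j$, $\sigma(a)\ge1$ and $|i-j|\le1$. Put $B_a=B(a,100)$ and $s_a(x)=u(a)^T(x-a)$.*

(1) *On $B_a$ we have $\sigma(x)\ge0.99$ and $\|u(x)-u(a)\|\le0.001$.*

(2) *Every $x\in B_a\cap T_i$ is within $0.004$ of $a+s_a(x)u(a)$.*

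(3) *For $|s|\le20$, the point*
$$y=a+su(a)-DG(a)^+(G(a)-b_i) \tag{2.4}$$
*satisfies $s_a(y)=s$ and $\|G(y)-b_i\|\le10^{-4}$.*

(4) *If $\|x-a\|\le50$ and $\|G(x)\|\le\mu$, the iteration $x\leftarrow x-DG(x)^+G(x)$ reaches $\|G\|\le\varepsilon/2$ in $O(\log\ell)$ steps. It moves the starting point $x$ by at most $1.1\|G(x)\|$ in total.*

*Proof.* The component of a vector $v$ orthogonal to $u(a)$ has length at most $\|DG(a)v\|$. On $B_a$ we have $\|DG(x)-DG(a)\|\le10^{-5}$. This gives the bound on $\sigma$, and $\|DG(a)u(x)\|\le10^{-5}$. Since $u$ is continuous, (1) follows.

For (2), Taylor's formula gives $\|DG(a)(x-a)\|\le3\mu+10^4K/2<0.004$. For (3), the range of $DG(a)^+$ is orthogonal to $u(a)$, and $\|G(y)-b_i\|\le21^2K/2$. In (4), a step from residual $\eta$ has length at most $\eta/0.99$ and leaves a residual of at most $K\eta^2$. ∎

Formula (2.4) is a variant of Step 2 of [16], aimed at the curve $G=b_i$. We call the iteration in (4) *refinement*.

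We now build a mesh. It consists of *nodes*, each with a *level* $j\in\{0,\dots,J\}$. Nodes of different levels are regarded as different. Initially $x_0$ is the only node, and its level is $0$. A node $a$ is *active* if $\sigma(a)\ge1$ and $|F_1(a)|\le R$.

A point $y$ is *covered at level $i$* if there are nodes $p,q$ of level $i$, possibly equal, with
$$\|p-q\|\le3,\qquad \operatorname{dist}(y,[p,q])<1 .$$
To *expand* an active node $a$ of level $j$, run through the levels $i$ with $|i-j|\le1$ and the values $s=-20,-19.5,\dots,20$. Form the candidate (2.4), and refine it if $i=0$. Make it a node of level $i$ unless it is already covered at that level. Each node is expanded at most once. An expansion, including the test of which new nodes are active, costs $O(\log\ell)$ evaluations.

Nodes of level $i$ lie in $T_i$, have mutual distances at least $1$, and satisfy $\sigma\ge0.99$. Nodes of level $0$ satisfy $\|G\|\le\varepsilon/2$.

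A *link* is an ordered pair $(p,q)$ of nodes of the same level such that $\|q-p\|\le3$, $u(p)^T(q-p)>0$, and no other node of that level is within $1/2$ of $[p,q]$.

For $a$ and $i$ as in Lemma 2.1, order the nodes of level $i$ in $B_a$ by $s_a$. By parts (1) and (2), their coordinates differ by at least $0.99$, and any link between two of them leads from a node to the next one in this order. We use these facts repeatedly.

**Lemma 2.2.** *Suppose that the active node $a$ of level $j$ has been expanded, and let $|i-j|\le1$. Then the ordered list of nodes of level $i$ in $B_a$ contains a last node $p_0$ with $s_a\le-11$ and a first node $p_k$ with $s_a\ge11$. Consecutive members of the part $p_0,\dots,p_k$ of this list form links, and no later expansion changes this part.*

*Proof.* After the expansion every candidate is covered, so it has a node within distance $2.5$. The candidates with $s=\pm20$ show that $p_0$ and $p_k$ exist.

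Let $p,q$ be consecutive members, and suppose that $\|p-q\|>3$. The interval $[s_a(p)+1.1,\ s_a(q)-1.1]$ has length greater than $0.79$. Its left end is below $12.1$ and its right end is above $-12.1$. It therefore contains the parameter $s$ of a candidate. A segment between nodes on the same side of the gap is at distance more than $1$ from this candidate. A segment between nodes on opposite sides is longer than $3$. So the candidate is not covered, a contradiction.

Hence $\|p-q\|\le3$. The other two conditions for a link follow from Lemma 2.1(1) and the separation of the coordinates. Finally, a point of $B_a\cap T_i$ with coordinate between $s_a(p_0)$ and $s_a(p_k)$ is within $0.01$ of one of these links. It is covered, and can never become a new node. ∎

All nodes lie within distance $21$ of the compact set $\Sigma$, so only finitely many can be created. Any sequence of expansions can thus be continued until all active nodes have been expanded. We call the result a *complete mesh*.

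The algorithm will expand an active node before using any information about its surroundings. By Lemma 2.2, that information remains valid in every completion. For the analysis we may therefore fix a complete mesh that extends the expansions of the algorithm.

For an active node $p$ of level $j\ge1$, let $Qp$ be the nearest node of level $j-1$, with ties broken by order of creation. Lemma 2.2 gives $\|Qp-p\|\le1.6$. A link of positive level is *full* if both its ends are active, and is a *stub* otherwise. Links of level $0$ are neither.

**Lemma 2.3.** *Let $e=(p,q)$ be full. Then $s_p(Qp)\le s_p(Qq)$, so the list of Lemma 2.2 contains a path of at most six links from $Qp$ to $Qq$, possibly empty. Call these links the children of $e$. Then every link has at most one parent. Each end of a child is within distance $5$ of each end of its parent.*

*Proof.* Let $v,w$ be active nodes of the level of $p$, within distance $20$ of $p$, with $s_p(v)<s_p(w)$. Adding the inequalities
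$$\|v-Qv\|^2\le\|v-Qw\|^2,\qquad \|w-Qw\|^2\le\|w-Qv\|^2$$
gives $(w-v)^T(Qw-Qv)\ge0$. If $s_p(Qw)<s_p(Qv)$, Lemma 2.1(2) would bound this product by $-0.99^2+0.01^2<0$. So $Q$ preserves the order weakly.

The children of $e$ lie in the range $s_p(p)-1.6\le s_p\le s_p(q)+1.6$. This gives the bounds on their number and distance.

Suppose that a different full link $(p',q')$ shares a child with $e$. Its ends are within $10$ of $p$. Either $s_p(q)\le s_p(p')$ or $s_p(q')\le s_p(p)$. Since $Q$ preserves the order, the two paths of children have no common link. This is a contradiction. ∎

The links thus form a forest. A link without a parent is a *root*. We write $f\preceq e$ if $f=e$ or $f$ is a descendant of $e$. A tree can have exponentially many links, but its depth is at most $J$. The children of a full link can be found with $O(1)$ expansions. So can the parent, if any, of a link with an active end.

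## §3. Algorithm

Give each node a label $\lambda\in\{0,1\}$. At level $0$, put $\lambda(p)=1$ exactly when $0<F_1(p)\le R$. At positive levels, put $\lambda(p)=\lambda(Qp)$ if $p$ is active, and $\lambda(p)=0$ otherwise. A node with label $1$ is *live*. By (A), every live node is active. A label can be computed with at most $J$ expansions.

The *charge* of a link $e=(p,q)$ is $c(e)=\lambda(p)-\lambda(q)$. The charge of a full link is the sum of the charges of its children, because this sum telescopes. We look for a link of level $0$ with charge $1$.

A live node of level $j$ is *exposed* if $j=J$, or if an inactive node of level $j$ or $j+1$ lies within distance $10$ of it. Two nodes are *neighbours* if their distance is at most $3$ and their levels differ by at most $1$.

Let $e_0$ be the link that ends at $x_0$. The algorithm keeps a set $X$ of exposed nodes. The *marked* links are $e_0$ and the stubs with an end in $X$. Put
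$$c^*(e)=c(e)-\sum_{f\text{ marked},\ f\preceq e}c(f). \tag{3.1}$$
This is the part of the charge of $e$ that the marked links do not explain.

**Reduced Dimension Strip Method.** The data are $x_0,K,\gamma,b,\varepsilon$. Rescale as in (2.3), expand $x_0$, and set $X=\emptyset$.

**Step 1.** Repeat the following operations until neither enlarges $X$.

(a) Add to $X$ every exposed neighbour of a node of $X$.

(b) Follow each marked link from parent to parent up to its root, and add the live ends of this root to $X$.

**Step 2.** Let $\mathcal R$ consist of the roots of the marked links and the roots with an end in $X$. Choose $e\in\mathcal R$ with $c^*(e)>0$. While $e$ is full, replace it by a child with $c^*>0$.

**Step 3.** Write $e=(p,q)$. If $e$ is a stub, add $p$ to $X$ and go to Step 1. Otherwise go to Step 4.

**Step 4.** While $\|p-q\|>\sqrt\varepsilon$, refine the midpoint of $[p,q]$ to a point $y$. Replace $p$ by $y$ if $F_1(y)>0$, and replace $q$ by $y$ otherwise. Then return the point of $[p,q]$ at which the linear interpolant of $F_1$ vanishes.

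All labels and parents are stored once they have been computed. In particular, the sum in (3.1) needs no new evaluations.

## §4. Convergence and the Number of Evaluations

**Lemma 4.1.** *If $(p,q)$ is a link of level $0$ and $F_1(y)=R$ for some $y\in[p,q]$, then $F_1(q)<F_1(p)$. Consequently $c(e_0)=-1$, and every link $(p,q)$ of level $0$ with charge $1$ satisfies $F_1(p)>0\ge F_1(q)$.*

*Proof.* We have $\|G(y)\|\le\varepsilon/2+9K/8\le\mu$, so (A) and (B) apply at $y$. The identity
$$\det DF=(DF_1\,u)\det\begin{pmatrix}u^T\\ DG\end{pmatrix}$$
shows that $DF_1(y)u(y)<0$. Hence $v=DF(y)^{-1}(1,0,\dots,0)^T$ is a negative multiple of $u(y)$. By Taylor's formula and (B),
$$q-p=(F_1(q)-F_1(p))\,v+w,\qquad \|w\|\le\varepsilon+9K<0.01 .$$
Since $u(y)^T(q-p)\ge0.99$, we get $F_1(q)<F_1(p)$.

Taking $y=x_0$ shows that $F_1>R$ at the first end of $e_0$, so $c(e_0)=-1$. For a link of charge $1$, the first assertion excludes $F_1(q)>R$. ∎

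**Lemma 4.2.** *Every live end of a root or of a stub is exposed. The number of exposed nodes is $O(N)$.*

*Proof.* The assertion about stubs is immediate. Let $p$ be a live node of level $j$ that is not exposed. Then $j<J$, and the nodes of level $j+1$ in $B_p$ with $|s_p|\le9.9$ are active. By Lemma 2.2 they form a path of full links from $s_p\le-6.9$ to $s_p\ge6.9$. The children of these links form a path from $s_p\le-5.3$ to $s_p\ge5.3$. This path contains both links at $p$, so neither is a root.

Now let $p$ be exposed, of level $j$. We claim that there is $x\in\mathcal E$ with
$$\|x-p\|\le10,\qquad \|G(x)-b_j\|\le3\mu. \tag{4.1}$$
If $j=J$, take $x=p$. Otherwise join $p$ to an inactive node as in the definition. On this segment $G$ stays within $\mu+100K/8\le2\mu$ of $[b_j,b_{j+1}]$. The continuous function $\min\{\sigma-1,R-|F_1|\}$ vanishes at some point $x$ of the segment, and this point has the required properties.

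Consider the exposed nodes whose point $x$ lies in a given one of the $N$ covering sets. By (2.2) and (4.1), their vectors $b_j$ differ by at most $1+6\mu$. If $J\ge2$, consecutive $b_j$ are at least $\mu/2$ apart. So only $O(1)$ levels occur. On each level these nodes are within $21$ of one another, so there are $O(1)$ of them by Lemma 2.1(2). ∎

The next lemma allows the method to pass singular points.

**Lemma 4.3.** *Let $X$ be a set of exposed nodes that contains every exposed neighbour of each of its members. Then the roots with an end in $X$ have the same total charge as the stubs with an end in $X$.*

*Proof.* An active node $p$ has exactly one outgoing link $p^+$ and one incoming link $p^-$. For a class $\mathcal A$ of links, put
$$\delta_{\mathcal A}(p)=1_{\mathcal A}(p^+)-1_{\mathcal A}(p^-).$$
Then $\delta_{\rm stub}=-\delta_{\rm full}$ and $\delta_{\rm root}=-\delta_{\rm child}$. The children of a full link $(a,a')$ form a path from $Qa$ to $Qa'$, and these paths have no links in common. Therefore
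$$\delta_{\rm child}(p)=\sum_{(a,a')\text{ full}}\big(1_{Qa=p}-1_{Qa'=p}\big)=\sum_{a:\,Qa=p}\delta_{\rm full}(a).$$
Summing over $X$, we obtain
$$\sum_{p\in X}\delta_{\rm root}(p)=\sum_{a:\,Qa\in X}\delta_{\rm stub}(a). \tag{4.2}$$

Let $a$ be active with $\delta_{\rm stub}(a)\ne0$. An inactive node of its level lies within $3$ of $a$, and hence within $4.6$ of $Qa$. If one of $a,Qa$ belongs to $X$, then both are live, so both are exposed. They are neighbours, so both belong to $X$. Thus the right side of (4.2) equals $\sum_{a\in X}\delta_{\rm stub}(a)$.

Finally, let $(p,q)$ be a root or a stub with an end in $X$. By Lemma 4.2 and the hypothesis, each of its live ends is in $X$. Its charge is therefore $1_X(p)-1_X(q)$. Hence $\sum_X\delta_{\rm root}$ and $\sum_X\delta_{\rm stub}$ are the two total charges in the statement. ∎

**Theorem 4.4.** *Let $F$ be proper and satisfy (2.1), (A) and (B). Let $b\in R^{n-1}$ and $0<\varepsilon\le\mu$, and put $h=K\gamma^2\|b\|$. Then the Strip Method returns a point with $\|F(x)\|\le\varepsilon$ after at most*
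$$C\big(N(1+h)^2+\ell\big)\log\ell$$
*evaluations. The remaining arithmetic work is polynomial in this number and in $n$.*

*Proof.* By Lemma 4.2, Step 1 adds only exposed nodes. When it ends, Lemma 4.3 applies. A root in $\mathcal R$ with no end in $X$ has no live end, by operation (b), so its charge is zero. Each marked link lies below exactly one member of $\mathcal R$. Hence
$$\sum_{e\in\mathcal R}c^*(e)=-c(e_0)=1 .$$
So Step 2 can begin. A full link is never marked, so its value of $c^*$ is the sum of the values of its children. Thus Step 2 can continue until it reaches a link $e=(p,q)$ that is not full and has $c^*(e)>0$. This link has no children. It is therefore unmarked, and $c(e)=1$.

If $e$ is a stub, then $p$ is exposed. Also $p\notin X$, because $e$ is unmarked. So each return to Step 1 enlarges $X$. By Lemma 4.2, Step 4 is reached after $O(N)$ executions of Step 2.

Each node added to $X$ has $O(1)$ neighbours, whose labels cost $O(J+1)$ expansions. It also produces at most two marked links, whose roots cost $O(J+1)$ expansions. One descent in Step 2 passes through at most $J$ levels and needs $O(1)$ labels on each. So Steps 1–3 use $O(N(J+1)^2)$ expansions in all, and $J\le1+10^{10}h$.

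At the start of Step 4 we have $F_1(p)>0\ge F_1(q)$ by Lemma 4.1, and $\|G\|\le\varepsilon/2$ at both points. The loop preserves these properties. If $\Delta=\|p-q\|>\sqrt\varepsilon$, the midpoint satisfies
$$\|G\|\le\varepsilon/2+K\Delta^2/8\le\min\{\mu,\ 0.02\Delta\}.$$
By Lemma 2.1(4), the next value of $\Delta$ is at most $0.53\Delta$. All points therefore stay within $7$ of the original active node $p$, and that lemma remains applicable. After $O(\ell)$ refinements we have $\Delta\le\sqrt\varepsilon$. The returned point then satisfies $\|F\|\le\varepsilon/2+K\Delta^2/8\le\varepsilon$.

All other work consists of linear algebra with the Jacobians and of comparisons among stored nodes. ∎

**Theorem 4.5.** *Let $F$ be proper and satisfy (2.1), with $h=K\gamma^2R\ge1$. Assume that*

(1) *$\det DF(x)>0$ and $\|DF(x)^{-1}\|\le\gamma$ whenever $\|F(x)\|\ge R/2$;*

(2) *$\sigma(x)>1/\gamma$ whenever $\|F(x)\|\le2R$.*

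*Let $d$ be the number of solutions of $F(x)=F(x_0)$, and let $0<\varepsilon\le\mu$. For any $b$ with $\|b\|=R$, the Strip Method finds a point with $\|F(x)\|\le\varepsilon$ after at most*
$$C(dh^3+\ell)\log\ell$$
*evaluations. If $n\ge3$, then $d=1$.*

*Proof.* We have $r/\gamma=10^{-7}R/h$, so (A) and (B) follow from (2) and (1). By (2), no point of $\Sigma$ has $\sigma=1/\gamma$. Hence $F(\mathcal E)$ lies within $2\mu$ of the polygonal line through
$$(R,0),\quad (R,b),\quad (-R,b),\quad (-R,0).$$
This line has length $4R$, and its points have norm at least $R$. Its $2\mu$-neighbourhood is covered by $O(h)$ balls of radius $r/(4\gamma)$ contained in $Y=\{y;\ \|y\|>R/2\}$.

Over $Y$, the map $F$ is a proper local diffeomorphism, hence a covering with $d$ sheets. On each of the balls it has $d$ inverse branches, each with Lipschitz constant $\gamma$. The images of these branches have diameter at most $r$ in the metric (2.2). Thus $N=O(dh)$, and Theorem 4.4 gives the bound.

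If $n\ge3$, then $Y$ is simply connected. So $F^{-1}(Y)$ has $d$ components, all unbounded. It is the complement of a compact set, and so it has only one unbounded component. ∎

If (2) is replaced by (A), the same proof gives the bound with $dh^3+N_0h^2$ in place of $dh^3$. Here $N_0$ is the covering number, in the sense of §2, of $\{x\in\Sigma;\ \sigma(x)=1/\gamma\}$.

## §5. Examples

We first construct uniformly regular systems whose solution sets are exponentially large. We use repeated angle doubling, which also underlies Nesterov's Chebyshev–Rosenbrock function (see [7]). To keep the rank condition at every point, we switch the doublings off one at a time.

Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Let $k\in\{1,2\}$ and $m\ge3$. Write $x=(t,z)\in R^k\times\mathbb C^{km}=R^{k(2m+1)}$, with coordinates $t^\alpha$ and $z_j^\alpha$ for $1\le\alpha\le k$, $1\le j\le m$.

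**Lemma 5.1.** *There is a smooth map $\Gamma:R^k\times\mathbb C^{km}\to\mathbb C^{km}$ with the following properties.*

(1) *Everywhere, $|\Gamma_j^\alpha-z_j^\alpha|\le1$. For $\|x\|\ge200m$, $\Gamma=z$.*

(2) *Everywhere, $\partial\Gamma/\partial z$ is invertible, $\|D\Gamma\|+\|D\Gamma^+\|\le Cm$ and $\|D^2\Gamma\|\le Cm^2$.*

(3) *On $U=\{x;\ \max_\alpha|t^\alpha|<5,\ \|\Gamma\|<1/20\}$ there are smooth real functions $\theta^\alpha$, with first and second derivatives bounded by $C$, such that*
$$|2^{1-m}\theta^\alpha-t^\alpha|\le4\|\Gamma\|. \tag{5.1}$$
*At the zeros of $\Gamma$ in $U$ we have $z_j^\alpha=\exp(i2^{j-1}t^\alpha)$.*

*Proof.* Fix a smooth compactly supported $\psi:\mathbb C\to\mathbb C$ with $|\psi|\le1$ and $\psi(\zeta)=\zeta^2/|\zeta|^2$ for $1/2\le|\zeta|\le2$. Put
$$\Psi(x)=2m\Big[1-\chi\Big(\frac{\|x\|}{100m}-1\Big)\Big].$$
Then $\|D\Psi\|\le0.04$ and $\|D^2\Psi\|\le C$. For each $\alpha$, which we omit from the notation, define
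$$w_1=e^{it},\qquad w_j=\psi(z_{j-1})\quad(j\ge2),\qquad g_j=z_j-w_j,$$
$$\tau_j=j-2m+200m\sum_{l<j}|g_l|^2+\Psi(x),\qquad \Gamma_j=z_j-\chi(\tau_j)w_j .$$
Property (1) is clear.

For (2), fix $x$. Let $p$ be the largest index with $\tau_p<1$, or $p=0$ if there is none. Since $\tau_{j+1}\ge\tau_j+1$, the function $\Gamma_j$ agrees to all orders at $x$ with $g_j$ for $j<p$, and with $z_j$ for $j>p$. Moreover $\sum_{l<p}|g_l|^2\le0.01$.

Each $g_j$ involves only two adjacent variables, so the vector $(g_j)$ has first and second derivatives of norm $O(1)$. Those of $\tau_p$ are therefore $O(m)$ at $x$. This gives the bounds on $D\Gamma$ and $D^2\Gamma$.

Next we solve $D\Gamma(x)(\delta t,\delta z)=y$. For $j<p$, induction gives $|w_j|=1$ and $0.9\le|z_j|\le1.1$. Let $\beta_j$ be the variation of $\arg z_j$, and put $\beta_0=\delta t/2$. The equations with $j<p$ read $\delta z_j=y_j+2iw_j\beta_{j-1}$. They give
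$$\beta_j=\operatorname{Im}(y_j/z_j)+2\operatorname{Re}(w_j/z_j)\,\beta_{j-1},\qquad 2\operatorname{Re}(w_j/z_j)\ge\tfrac{16}9>\tfrac32 .$$
Set $\beta_{p-1}=0$ and solve backwards. Then $|\beta_{j-1}|\le\frac23(|\beta_j|+\frac{10}9|y_j|)$, so $\|\beta\|\le3\|y\|$. This determines $(\delta t,\delta z_1,\dots,\delta z_{p-1})$ with norm $O(\|y\|)$. If $p\le1$, simply take $\delta t=0$. For $j>p$, put $\delta z_j=y_j$.

At most $k$ complex equations remain, in the unknowns $\delta z_p$. These unknowns occur in no other equation. They enter $\tau_p$ only through $\Psi$, so their coefficient matrix is within $0.08\sqrt2$ of the identity. The right side has norm $O(m\|y\|)$. Hence $\|D\Gamma^+\|\le Cm$. If we take $\delta t=0$ and solve forwards instead, the same argument shows that $\partial\Gamma/\partial z$ is invertible.

For (3), property (1) gives $\|x\|<100m$ on $U$, so $\Psi=0$ there. If $g_l=\Gamma_l$ for $l<j$, then $\tau_j\le m-2m+m/2<0$, and so $g_j=\Gamma_j$. Thus $\Gamma=g$ on $U$, and all $|w_j|=1$. Define
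$$\theta_0=t/2,\qquad \theta_j=2\theta_{j-1}+\operatorname{Arg}(z_j/w_j),\qquad \theta=\theta_m .$$
Then $\theta$ is a branch of $\arg z_m$, and $|z_m|\ge0.9$. So its derivatives are bounded. Since $|\operatorname{Arg}(z_j/w_j)|\le2\|\Gamma\|$, we get (5.1). The last assertion follows from $z_j=w_j$. ∎

We shall use the cutoff function
$$\kappa(x)=\chi(1600\|\Gamma\|^2-1)\prod_\alpha\chi\big((t^\alpha)^2-9\big).$$
It has compact support in $U$, and it equals $1$ when $\|\Gamma\|\le1/40$ and all $|t^\alpha|\le3$. Its first and second derivatives are $O(m)$ and $O(m^2)$. Products with $\kappa$ are extended by zero outside $U$.

In the next two theorems, an algorithm may be randomized and may evaluate anywhere. It must succeed with probability at least $1/2$ on each member of the family. By averaging, it suffices to consider deterministic algorithms on a random member.

**Theorem 5.2.** *For every large odd $n$ there is a finite family of maps satisfying the hypotheses of Theorem 4.5, with common $x_0$ and common constants $K\le Cn^2$ and $\gamma,R\le Cn$, for which the following holds. The homotopy path from $x_0$ to its first zero has length at least $2^{(n-1)/2}$. Every algorithm that locates this zero to within $1/2$ needs at least $2^{n/2}/C$ evaluations in the worst case.*

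*Proof.* Take $k=1$, $n=2m+1$, $R=500m$ and $x_0=(mR,0)$. Put
$$F^0=(t/m,\ \Gamma),\qquad F^\nu=\big(t/m-\kappa(x)\,\chi(2(\theta-4\nu)^2),\ \Gamma\big),\qquad 1\le\nu\le2^{m-3}.$$
If $\|F^\nu(x)\|\ge R/2$, then $\|x\|>200m$, and there $F^\nu=(t/m,z)$. So Lemma 5.1 gives the hypotheses of Theorem 4.5 with the stated constants.

By parts (1) and (2) of that lemma, the curve $\Gamma=0$ through $x_0$ is a graph over the whole $t$-axis. For $|t|<5$ it is $z_j=\exp(i2^{j-1}t)$, with $\theta=2^{m-1}t$. For $\nu\ge1$, the first zero of $F^\nu$ met as $t$ decreases has $4\nu<\theta<4\nu+1$. The path contains the arc $2\le t\le4$, whose length is at least $2^m$.

The parameters $t,t'$ of the first zeros for two different $\nu$ satisfy $3\cdot2^{1-m}\le|t-t'|\le1$. Thus $2^{j-1}|t-t'|\in[3/2,3]$ for some $j\le m$, and the two zeros are more than $1$ apart.

The differences $F^\nu-F^0$ have disjoint supports. A deterministic algorithm with $q$ evaluations therefore has the same run on $F^\nu$ as on $F^0$, except for at most $q$ values of $\nu$. The output of that run is correct for at most one $\nu\ge1$. So the algorithm succeeds on a fraction at most $(q+1)/2^{m-3}$ of the family $\{F^\nu;\ \nu\ge1\}$. ∎

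With these constants $h=O(n^5)$. The Strip Method therefore has polynomial cost on every map that satisfies the hypotheses of Theorem 4.5 with the same constants. No choice of predictor, corrector or step length gives such a bound for a method that returns the end of the path.

Finally we exempt two equations from the rank condition. Hiding a zero at the end of a thin tube is an idea of Hirsch, Papadimitriou and Vavasis [10]. The use of a random walk for such lower bounds goes back to Aldous [2], and [5] gives a randomized lower bound for the planar Sperner problem. Lemma 5.1 lets us place an exponentially large planar problem on the solution set of a uniformly regular system.

**Theorem 5.3.** *For every large $n\equiv2\pmod4$ there is a finite family of smooth maps $F=(F_1,F_2,\Gamma):R^n\to R^n$ with the following properties. The last $n-2$ components $\Gamma$ are common to the family, and everywhere $D\Gamma$ has full rank and $\|D\Gamma^+\|\le Cn$. Each $DF$ has Lipschitz constant at most $Cn^2$, and $F(x)=x$ for $\|x\|\ge50n$. Each $F$ has a zero, but every algorithm that finds a point with $\|F(x)\|\le1/40$ needs at least $2^{n/12}/C$ evaluations in the worst case.*

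*Proof.* Take $k=2$, $n=4m+2$, $M=\lfloor2^{(m-1)/3}\rfloor$ and $P=M^3$. Then $P+4\le2^m$. For independent uniform signs $\xi_1,\dots,\xi_P$, put
$$W(s)=\sum_{l=1}^P\xi_l\,(1-\chi(s-l+1)).$$
This is a smoothed random walk with $|W|\le P$. With $\rho=y-W(s)$, define $\phi:R^2\to R^2$ by
$$\phi_1(s,y)=1-2\big[\chi(s+1)+(1-\chi(s+1))\,\chi(s-P)\,\chi(|\rho|-1)\big],$$
$$\phi_2(s,y)=\big[\chi(-\rho)-\chi(\rho)\big]\big[\chi(|\rho|-2)+\chi(s)+1-\chi(|y|-P-3)\big].$$
The map $\phi$ and its first and second derivatives are bounded by $C$. It has three further properties.

(a) If $|s|\ge P+4$, then $\phi_1\operatorname{sign}s=1$. If $|y|\ge P+4$, then $\phi_2\operatorname{sign}y\ge1$.

(b) Where $s>1$ and $|\rho|>3$, it equals $\phi^0=\big(1,\ (1-\chi(|y|-P-3))\operatorname{sign}y\big)$, which does not depend on the walk.

(c) If $\|\phi\|<1$, then $s>P$ and $|\rho|<1$.

Properties (a) and (b) are immediate. For (c), the inequality $|\phi_1|<1$ requires either $-1<s<0$ and $|\rho|>1$, or $s\ge0$ and $|\rho|<2$. In both cases the second factor of $\phi_2$ is at least $1$. So $|\phi_2|<1$ forces $|\rho|<1$, and then $|\phi_1|<1$ forces $s>P$.

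Define
$$(F_1,F_2)=(1-\kappa)\,(t^1,t^2)+\kappa\,\phi(\theta^1,\theta^2).$$
The stated bounds follow from Lemma 5.1. Since $F$ is the identity outside a ball, it has a zero by Brouwer's theorem (see [8]).

Suppose that $\|F(x)\|\le1/40$. If $|t^\alpha|\ge3$ for some $\alpha$, then either $\kappa=0$, or (5.1) gives $\theta^\alpha\operatorname{sign}t^\alpha\ge2^m$. By (a), both cases give $|F_\alpha|\ge1$, which is impossible. Hence $\kappa(x)=1$, and $(\theta^1,\theta^2)$ satisfies the conclusion of (c).

Consider a deterministic algorithm with $q$ evaluations, where $q+1<M$. Count its output as query number $q+1$. Answers outside $U$ do not depend on the walk. If the $i$-th query lies in $U$, let $(s_i,y_i)$ be its value of $(\theta^1,\theta^2)$.

Define an *ideal run* by answering this query with $\phi$ if $s_i\le iM^2$, and with $\phi^0$ in place of $\phi$ otherwise. The $i$-th query of the ideal run depends only on the first $(i-1)M^2$ signs. Call it a *hit* if it lies in $U$, $s_i>iM^2$ and $|y_i-W(s_i)|\le3$.

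Condition on all signs outside the $i$-th block of $M^2$ signs. If $s_i>iM^2$, then $W(s_i)$ is a constant plus the sum of that block. This sum takes any given value with probability at most $1/M$, and at most four of its values give a hit. So a hit occurs somewhere in the ideal run with probability at most $4(q+1)/M$.

If there is no hit, the real and ideal runs agree, by (b). The output is then incorrect, by (c) and the inequality $(q+1)M^2<P$. Success with probability $1/2$ therefore requires $q+1\ge M/8$. ∎
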